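# Sharp Trimmed and Variance-Sensitive Generalization Bounds for Ranking Using the Integral Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking algorithm trained on $n$ items sees about $n^2$ pairs. The eigenvalue bounds of Liu et al. (2017) use only $\lfloor n/2\rfloor$ pairs at a time, and their remainders stop at $1/n$. We determine how much the other pairs are worth, for bounded Lipschitz losses on the unit ball of a reproducing kernel Hilbert space with a bounded kernel. Suppose that the integral operator has eigenvalues $O(i^{-\alpha})$, $\alpha>1$, and that items of total mass $\eta\gtrsim1/n$ may be set aside. At any fixed confidence, the risk on the remaining pairs is at most $1+\varepsilon$ times the empirical risk, plus a remainder of order
$$n^{-\alpha/2}\eta^{-(\alpha-1)/2}+n^{-2}\eta^{-1/(2\alpha-2)}.$$
For $n^{1/\alpha-1}\le16\eta\le1$, we prove a matching lower bound for every algorithm, using the within-query hinge loss. For fixed $\eta\le1/16$, the optimal order is thus $n^{-\min(\alpha/2,2)}$, and it is $n^{-2}$ under factorial decay. We deduce a variance-sensitive bound on the ordinary risk that has no $1/n$ term. It is sharp when the standard deviation of the per-item risk lies between $n^{-\min(\alpha/2,2)}$ and $n^{-1/2}$.

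## Introduction

In pairwise ranking, a scoring function is learned from $n$ independent items and judged by how it orders two new ones. The training error averages $n(n-1)$ dependent terms, and a generalization analysis must decide how many of them to count.

Liu et al. (2017) count $\lfloor n/2\rfloor$. They reduce the training error to a sum over disjoint pairs and apply local Rademacher complexity. Their bounds compare the risk with a constant multiple of the training error. The remainder is $n^{-\alpha/(\alpha+1)}$ for eigenvalues $O(i^{-\alpha})$, and $1/n$ for factorial decay. They also suggest that a very small training error gives a rate faster than $1/n$.

Such a rate cannot hold uniformly over distributions. An item of probability $1/n$ may be missing from the sample and then be misranked against everything else. However, this obstruction involves very few items. In this paper we ask what remains once a small set of items is set aside. The contributions are as follows, all for bounded Lipschitz losses.

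1) We prove a bound on this *trimmed risk*, for arbitrary function classes, in which complexity is divided by $n^2$ (Theorem 1).
2) For the unit ball of a bounded kernel, we express the bound through the eigenvalues. For a fixed trimmed mass, the remainders above become $n^{-\min(\alpha/2,2)}$ and $n^{-2}$ (Theorems 2–4).
3) Under algebraic decay, we bound the ordinary risk through the variance of the per-item risk, with no $1/n$ term (Theorem 5).
4) We prove lower bounds that match in the ranges given in the abstract (Theorem 6 and Corollary 1). For realizable problems, regularized ranking attains the optimal trimmed rate.

### Related Work

**Generalization Bounds of Ranking Algorithms** Agarwal and Niyogi (2009) and Lei, Ledent, and Kloft (2020) analyze pairwise learning through stability. Clémençon, Lugosi, and Vayatis (2008) showed that fast rates are governed by the variance of the Hoeffding projection, and Rejchel (2012) and Zhou et al. (2023) develop this approach. These bounds all contain a term of order at least $1/n$. Li and Liu (2023) obtain $n^{-2}$ excess risk rates under smoothness, gradient dominance and a small optimal risk. We assume no smoothness or curvature.

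**Lower Tails** For a single function, the scales $\sigma/\sqrt n$ and $n^{-2}$ are visible in the lower-tail inequality of Janson (1990). The difficulty is uniformity over a class. We combine a net with a lower bound that survives the deletion of sample points, a strategy from the small-ball method (Mendelson 2021). To control deletions we use the disjointness argument of Erdős and Tetali (1990). Our first lower-bound construction adapts the standard unseen-coordinate example (see Srebro, Sridharan, and Tewari 2010). The second is specific to pairs.

We first fix notation, then prove the basic bound, and then derive the eigenvalue bounds and their converses.

## Notations and Preliminaries

Let $S=\{z_i=(x_i,y_i)\}_{i=1}^n$, $n\ge2$, be an i.i.d. sample from a distribution $P$ on $\mathcal Z=\mathcal X\times\mathcal Y$. A loss $\ell_f(z,z')\ge0$ is symmetric in $z,z'$ and satisfies
$$|\ell_f(z,z')-\ell_g(z,z')|\le|f(x)-g(x)|+|f(x')-g(x')|.\tag{1}$$
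We assume $\ell_f\le1$ on the class $\mathcal F$ under study. An example of (1) is the hinge loss
$$\big(|y-y'|-\operatorname{sgn}(y-y')(f(x)-f(x'))\big)_+ .$$
If each input carries a query identifier $q$, multiplying by $\mathbf 1\{q=q'\}$ gives the *within-query hinge loss*. The 0-1 loss does not satisfy (1).

Write $U_nh=\frac1{n(n-1)}\sum_{i\ne j}h(z_i,z_j)$. For independent $z,z'\sim P$, put
$$L(f)=\mathbb E\ell_f(z,z'),\qquad \hat L_n(f)=U_n\ell_f,\qquad \sigma^2(f)=\operatorname{Var}_z\big(\mathbb E_{z'}\ell_f(z,z')\big).$$

**Definition 1.** *For symmetric $h\ge0$ and $A\subseteq\mathcal Z$, let $h^A(z,z')=h(z,z')\mathbf 1\{z,z'\notin A\}$ and $T_\eta h=\inf_{P(A)\le\eta}\mathbb Eh^A$. The **trimmed risk** is $L_\eta(f)=T_\eta\ell_f$.*

Only items may be discarded, not individual pairs. Clearly
$$T_{\eta+\eta'}(h+h')\le T_\eta h+T_{\eta'}h',\qquad \mathbb Eh\le T_\eta h+2\eta\|h\|_\infty.\tag{2}$$

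Let $K$ be a measurable kernel with $K(x,x)\le1$, separable reproducing kernel Hilbert space (RKHS) $\mathcal H$, and unit ball $\mathcal B$. The integral operator $L_Kf=\mathbb E[f(x)K(\cdot,x)]$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. It satisfies $\langle f,L_Kf\rangle_K=\|f\|_2^2$, where $\|\cdot\|_p$ is the $L^p(P)$ norm. Other radii, loss bounds and Lipschitz constants reduce to this case by rescaling.

For measurability we take $\mathcal F$ countable. Results for $\mathcal B$ follow from a dense subset by continuity.

The regularized ranking algorithm returns
$$f_S\in\arg\min_{f\in\mathcal H}\ \hat L_n(f)+\lambda\|f\|_K^2,\qquad\lambda>0.$$
We call $P$ *realizable* if $L(f^*)=0$ for some $f^*\in\mathcal B$. In that case $f_S\in\mathcal B$ and $\hat L_n(f_S)\le\lambda$ almost surely.

Besides symmetrization and contraction, we use two known facts.

- **Self-bounding functions.** Let $W\ge0$ be a function of independent variables, and let $\Delta_i$ be $W$ minus its infimum over the $i$th variable. Call $W$ *$a$-self-bounding* if $\Delta_i\le1$ and $\sum_i\Delta_i\le aW$. Then, for $u>0$ (McDiarmid and Reed 2006),
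$$\Pr(W\le\mathbb EW-u)\le\exp\Big(-\frac{u^2}{2a\mathbb EW+2u/3}\Big).\tag{3}$$
If $a=1$, then for $v\ge0$ (Boucheron, Lugosi, and Massart 2000),
$$\mathbb Ee^{vW}\le\exp\big((e^v-1)\mathbb EW\big).\tag{4}$$
- **Gaussian covering** (Kuelbs and Li 1993). Let $(\phi_i)$ be an orthonormal basis of a Hilbert space of functions. Suppose that $G=\sum_ig_i\phi_i$, with independent standard normal $g_i$, converges in $L^p$. Then the Hilbert ball of radius $R$ is covered by at most $2e^{R^2/2}$ balls of $L^p$-radius $4\mathbb E\|G\|_p$.

## A Basic Generalization Bound

In this section we define a complexity suited to the trimmed risk and use it to bound that risk for an arbitrary class. Call a probability measure $\pi$ *$\theta$-spread* if $\pi\le P/\theta$. We regard functions of $x$ as functions of $z$.

**Definition 2.** *For an integer $m\ge1$ and $\theta\in(0,1]$, the **spread complexity** of $\mathcal F$ is*
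$$\omega(m,\theta)=\inf_\Pi\ \sup_\pi\ \mathbb E\sup_{f\in\mathcal F}\frac1m\sum_{i=1}^m|f-\Pi f|(\xi_i).$$
*Here $\Pi:\mathcal F\to\mathcal F$ takes at most $e^m$ values, $\pi$ is $\theta$-spread, and the $\xi_i$ are i.i.d. from $\pi$.*

Spread measures arise because a loss that survives trimming dominates one in which no item carries much weight.

**Lemma 1.** *Let $h:\mathcal Z^2\to[0,1]$ be symmetric, with $\theta>0$ and $T_\theta h>0$. There is a symmetric $w$ with $0\le w\le h$ and $\mu:=\mathbb Ew\ge T_\theta h$, such that $w_1(z):=\mathbb E_{z'}w(z,z')\le\mu/\theta$ almost surely.*

*Proof.* Put $\Delta=T_\theta h/\theta$. Maximize $\mathbb Ew$ over symmetric $w$ with $0\le w\le h$ and $w_1\le\Delta$. This set is weakly compact in $L^2(P\times P)$, so a maximizer exists.

Let $A=\{w_1=\Delta\}$, and let $A_u=\{w_1>\Delta-u\}$ for $0<u\le1$. The function $w+u(h-w)^{A_u}$ is feasible, so $(h-w)^{A_u}=0$ almost everywhere. Letting $u\downarrow0$ gives $w^A=h^A$.

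If $P(A)\le\theta$, then $\mu\ge\mathbb Eh^A\ge T_\theta h$. Otherwise $\mu\ge P(A)\Delta\ge T_\theta h$. In both cases $w_1\le\Delta\le\mu/\theta$. ∎

The next lemma replaces the reduction to $\lfloor n/2\rfloor$ pairs. It chooses disjoint pairs after seeing the sample.

**Lemma 2.** *For each $s\in(0,1/12]$ there is $C_1>1$ with the following property. Let $m\ge1$ be an integer and let $\theta\in(0,1]$ satisfy $\theta n\ge C_1m$. Let $\mathcal A$ be a countable family of sets such that, for every $\theta$-spread $\pi$ and i.i.d. $\xi_i\sim\pi$,*
$$\mathbb E\sup_{A\in\mathcal A}\#\{i\le m:\xi_i\in A\}\le m/C_1.\tag{5}$$
*Then for each symmetric $h:\mathcal Z^2\to[0,1]$, with probability at least $1-e^{-2m}$,*
$$(1-4s)T_\theta h\le U_nh^A+C_1m/n^2\qquad\text{for all }A\in\mathcal A.$$

*Proof.* Choose $N\ge1/s$, and then $C_1\ge4N/s$, so that both $e^{-s^2N/7}$ and $2e^2N/C_1$ are at most $se^{-2}/2$. Put $k=Nm$. If $T_\theta h\le k/\binom n2$, the claim is immediate. Otherwise take $w,\mu$ from Lemma 1 and put $p=k/(\binom n2\mu)\le1$.

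Let $V_{ij}$, $i<j$, be uniform on $[0,1]$, independent of each other and of $S$. Form a graph on $\{1,\dots,n\}$ by joining $i$ and $j$ when $V_{ij}<pw(z_i,z_j)$. Its expected number of edges is $k$.

*The graph has a large matching.* Given $z_i,z_j,V_{ij}$, the probability that another edge meets $\{i,j\}$ is at most
$$2(n-2)p\mu/\theta\le4k/(n\theta)\le s.$$
Counting isolated edges shows that the maximum matching size $\nu$ satisfies $(1-s)k\le\mathbb E\nu\le k$.

Changing one $z_i$ or $V_{ij}$ lowers $\nu$ by at most one. It can do so only if that variable is among the $3\nu$ belonging to a fixed maximum matching. Thus $\nu$ is 3-self-bounding, and (3) gives
$$\Pr\big(\nu\le(1-2s)k\big)\le e^{-s^2k/7}.\tag{6}$$

*No set in $\mathcal A$ meets $m$ disjoint edges.* The measure $d\pi=(w_1/\mu)\,dP$ is $\theta$-spread. Let $\mathcal D$ be the set of $m$-tuples contained in a single member of $\mathcal A$. The supremum in (5) is 1-self-bounding. So (4) with $e^v=C_1$, and Markov's inequality, give $\pi^m(\mathcal D)\le(e/C_1)^m$.

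Count the sequences of $m$ vertex-disjoint oriented edges whose first items form a tuple in $\mathcal D$. Their expected number is at most
$$\big(n(n-1)p\mu\big)^m\pi^m(\mathcal D)=(2k)^m\pi^m(\mathcal D).$$
If one such sequence exists, then at least $m!$ do. The probability of this is therefore at most
$$\frac{(2k)^m}{m!}\Big(\frac e{C_1}\Big)^m\le\Big(\frac{2e^2N}{C_1}\Big)^m.\tag{7}$$

*Averaging over the $V_{ij}$.* The events in (6) and (7) have total probability at most $se^{-2m}$. Outside them, every $A\in\mathcal A$ is avoided by at least $(1-2s)k-m\ge(1-3s)k$ edges.

By Markov's inequality, with probability at least $1-e^{-2m}$ over $S$, the union of the two events has conditional probability at most $s$. For such $S$ and any $A\in\mathcal A$, the conditional expectation of the number of edges avoiding $A$ is
$$\tbinom n2p\,U_nw^A\ge(1-s)(1-3s)k.$$
Hence $U_nh^A\ge(1-4s)\mu\ge(1-4s)T_\theta h$. ∎

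The basic bound applies this lemma to each layer of the loss.

**Theorem 1.** *For each $\varepsilon\in(0,1]$ there are constants $C_0,C\ge1$ with the following property. Let $1=\gamma_0\ge\gamma_1\ge\dots\ge\gamma_J>0$. For $1\le j\le J$, let integers $m_j\ge1$ and numbers $\theta_j\in(0,1]$ satisfy*
$$\theta_jn\ge C_0m_j,\qquad\text{and}\qquad\gamma_j=1\ \text{ or }\ \gamma_j>C_0\,\omega(m_j,\theta_j).$$
*Let $I\le J$ and $\eta\ge2\sum_{j\le I}\theta_j$. With probability at least $1-\sum_je^{-m_j}$, every $f\in\mathcal F$ satisfies*
$$L_\eta(f)\le(1+\varepsilon)\hat L_n(f)+C\Big(\frac1{n^2}\sum_{j\le I}\gamma_{j-1}m_j+\sum_{j>I}\gamma_{j-1}\theta_j+\gamma_J\Big).$$

*Proof.* Put $s=\varepsilon/12$, $\kappa=1+4s$ and $C_0=C_1/s$. Define $\Lambda_{a,b}(u)=\min\{(u-a)_+,b-a\}$.

Fix $j$ with $a:=\gamma_j<b:=\gamma_{j-1}$, and drop the index from $m_j,\theta_j$. Choose $\Pi$ for which the quantity in Definition 2 is at most $a/C_0$. The sets $A_f=\{|f-\Pi f|>sa\}$ then satisfy (5). Moreover $P(A_f)\le\theta$, since otherwise $P(\cdot\mid A_f)$ would be $\theta$-spread and would violate (5).

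Let
$$h_f=\min\big\{(\ell_{\Pi f}-(1+2s)a)_+,\ b-a\big\}.$$
On pairs that avoid $A_f$, (1) gives $|\ell_f-\ell_{\Pi f}|\le2sa$. On those pairs, therefore,
$$\kappa^{-1}\Lambda_{\kappa a,\kappa b}(\ell_f)\le h_f\le\Lambda_{a,b}(\ell_f).$$
There are at most $e^m$ distinct functions $h_f$. Apply Lemma 2 to each $h_f/b$, and note that $\kappa/(1-4s)\le1+\varepsilon$. With probability at least $1-e^{-m}$, for all $f$,
$$T_{2\theta}\Lambda_{\kappa a,\kappa b}(\ell_f)\le\kappa T_\theta h_f\le(1+\varepsilon)\big(U_n\Lambda_{a,b}(\ell_f)+C_1bm/n^2\big).\tag{8}$$

The layers satisfy
$$\ell_f\le\kappa\gamma_J+\sum_j\Lambda_{\kappa\gamma_j,\kappa\gamma_{j-1}}(\ell_f),\qquad\sum_j\Lambda_{\gamma_j,\gamma_{j-1}}(\ell_f)\le\ell_f.$$
Sum (8) over $j$ using (2), trimming only the layers $j\le I$. An untrimmed layer costs at most $4\kappa\gamma_{j-1}\theta_j$ more, and for it we use $m_j/n^2\le\theta_j$. ∎

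**Remark 1.** No such bound holds for the average over $\lfloor n/2\rfloor$ fixed disjoint pairs. Take the single loss $\mathbf 1\{q=q'\}$, with $q$ uniform on $n$ values. That average vanishes with probability at least $1/2$, while $L_\eta\ge(1-\eta)/n$ and $\sigma=0$.

## Tight Generalization Bounds

We now take $\mathcal F=\mathcal B$, relate its spread complexity to the eigenvalues, and derive explicit rates. Put $D(r)=\sum_i\log(1+\lambda_i/r)$.

**Theorem 2.** *(a) If $r>0$ and $m\ge\max\{2,6D(r)\}$, then for an absolute constant $C$,*
$$\omega(m,\theta)^2\le\frac Cm\log\Big(1+\frac{mr}\theta\Big).$$
*(b) For all integers $m,d\ge1$,*
$$\omega(m,\theta)\le6e^{-m/d}+2\Big(\theta^{-1}\sum_{i>d}\lambda_i\Big)^{1/2}.$$

*Proof.* (a) Give $\mathcal H$ the norm $\|g\|_*^2=\|g\|_K^2+\|g\|_2^2/r$. Its reproducing kernel $K_*$ satisfies $K_*(x,x)\le1$ and
$$\mathbb EK_*(x,x)=\sum_i\frac{\lambda_i}{1+\lambda_i/r}\le rD(r)\le mr.$$

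Let $d$ eigenvalues exceed $r$, so that $d\log2\le D(r)$. In the norm $\|\cdot\|_*$, the projection of $\mathcal B$ onto their eigenvectors is an ellipsoid with semiaxes $\sqrt{1+\lambda_i/r}\ge1$. By comparing volumes, it has a 1-net of size at most
$$3^d\prod_{i\le d}\sqrt{1+\lambda_i/r}\le e^{3D(r)}\le e^{m/2}.$$
The remaining component of any $f\in\mathcal B$ has squared norm at most 2. So at most $e^{m/2}$ balls of $\|\cdot\|_*$-radius 2 cover $\mathcal B$.

For $p\ge2$, the Gaussian series $G$ of this Hilbert space satisfies
$$\mathbb E\|G\|_p\le\sqrt p\,\big(\mathbb EK_*(x,x)^{p/2}\big)^{1/p}\le\sqrt p\,(mr)^{1/p}.$$
Apply Gaussian covering with $R=\sqrt m/2$, rescaled to each of these balls. Since $2e^{m/8}\le e^{m/2}$, we obtain a partition of $\mathcal B$ into at most $e^m$ cells. Each has $\|\cdot\|_*$-diameter at most 4 and $L^p$-diameter at most $32\sqrt{p/m}\,(mr)^{1/p}$. Let $\Pi$ select one member of each cell.

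Let $\pi$ be $\theta$-spread and put $v=mr/\theta$. Then $\mathbb E_\pi|g|\le\theta^{-1/p}\|g\|_p$ and $\mathbb E_\pi K_*(x,x)\le\min(1,v)$. Symmetrization, contraction and the Cauchy–Schwarz inequality give
$$\mathbb E\sup_f\frac1m\sum_i|f-\Pi f|(\xi_i)\le32\sqrt{\frac pm}\,v^{1/p}+8\sqrt{\frac{\min(1,v)}m}.$$
Take $p=2\max(1,\log v)$.

(b) Cover the unit ball of the span of the first $d$ eigenvectors by at most $e^m$ balls of radius $3e^{-m/d}$, and partition $\mathcal B$ accordingly. Let $e(x)$ be the norm of the component of $K(\cdot,x)$ orthogonal to that span. Two functions in one cell differ at $x$ by at most $6e^{-m/d}+2e(x)$. Finally, $\mathbb E_\pi e(x)^2\le\theta^{-1}\sum_{i>d}\lambda_i$. ∎

Below, $\varepsilon,\eta\in(0,1]$, $\delta\in(0,1)$ and $t=\log(2/\delta)$. The constants $C,c>0$ depend only on $\varepsilon$ and the decay parameters $\alpha,c_0$. Define $\rho=\rho_1+\rho_2$, where
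$$\rho_1(\eta)=n^{-\alpha/2}\eta^{-(\alpha-1)/2},\qquad\rho_2(\eta)=n^{-2}\eta^{-1/(2\alpha-2)}.$$

**Theorem 3.** *Suppose that $\lambda_i\le c_0i^{-\alpha}$ with $\alpha>1$, and that $\eta n\ge Ct$. With probability at least $1-\delta$, every $f\in\mathcal B$ satisfies*
$$L_\eta(f)\le(1+\varepsilon)\hat L_n(f)+C\big(\rho(\eta)+t/n^2\big).$$

*Proof.* Comparison with an integral gives $D(r)\le Cr^{-1/\alpha}$. Theorem 2(a), with $r$ a large multiple of $m^{-\alpha}$, yields
$$\omega(m,\theta)^2\le\frac Cm\log\Big(1+\frac{m^{1-\alpha}}\theta\Big),\qquad m\ge2.\tag{9}$$

Put $m_j=2^j\lceil t\rceil$, so that $\sum_{j\ge1}e^{-m_j}\le\delta$. Let $J$ be the last index with $C_0m_j\le n$, and let $I\ge1$ be the last with $C_0m_j\le\eta n/8$. Set
$$m_*=\eta^{-1/(\alpha-1)},\qquad v_j=\frac{m_j}{m_*},\qquad\theta_j=\max\Big\{\frac{C_0m_j}n,\ \frac\eta{16}\min(v_j,v_j^{-1})\Big\}.$$
Then $\sum_{j\le I}\theta_j\le\eta/2$, and $\theta_j=C_0m_j/n$ for $j>I$.

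The first entry of the maximum and (9) give $\omega(m_j,\theta_j)\le Ca_j$, where
$$a_j=\sqrt n\,m_j^{-(\alpha+1)/2}.$$
When $\alpha>3$, the second entry also gives $\omega(m_j,\theta_j)\le Cb_j$, where
$$b_j=m_*^{-1/2}\min\big\{v_j^{-3/4},\ v_j^{-(\alpha-1)/2}\big\}.$$
Indeed, the logarithm in (9) is at most $\log(1+16v_j^{-\alpha})\le Cv_j^{-1/2}$ for $v_j\le1$, and at most $16v_j^{2-\alpha}$ for $v_j\ge1$.

Let $g_j=a_j$ if $\alpha\le3$, and $g_j=\min(a_j,b_j)$ otherwise. Apply Theorem 1 with $\gamma_j=\min(1,Cg_j)$. The sequence $g_j$ decreases by bounded ratios, so $\gamma_{j-1}\le Cg_j$ for $j\ge2$. Since $m_I\asymp\eta n$ and $m_J\asymp n$,
$$\sum_{j>I}\gamma_{j-1}\theta_j+\gamma_J\le\frac Cn\sum_{j\ge I}m_ja_j\le C\rho_1(\eta).$$

It remains to bound $n^{-2}\sum_{j\le I}\gamma_{j-1}m_j$. The term $j=1$ is at most $Ct/n^2$. If $\alpha\le3$, the others sum to at most $Cn^{-3/2}\le C\rho_1(\eta)$. If $\alpha>3$, they sum to at most
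$$\frac{C\sqrt{m_*}}{n^2}\sum_j\min\big\{v_j^{1/4},v_j^{(3-\alpha)/2}\big\}\le C\rho_2(\eta).\qquad∎$$

Under factorial decay, a trimmed mass of order $(\log^2n)/n$ already squares the rate $1/n$, up to a logarithm.

**Theorem 4.** *Suppose that $\lambda_i\le c_0/i!$ and $\eta n\ge C\log n\,\log(n/\delta)$. With probability at least $1-\delta$, every $f\in\mathcal B$ satisfies*
$$L_\eta(f)\le(1+\varepsilon)\hat L_n(f)+\frac C{n^2}\log\frac2{\eta\delta}.$$

*Proof.* Put $u=\lceil\log(2/(\eta\delta))\rceil$ and
$$d_j=u+2^{j+1},\qquad m_j=2^jd_j,\qquad\theta_j=\max\{C_0m_j/n,\ 2^{-j-2}\eta\}.$$
Let $I=J$ be the first index with $2^J\ge2\log n$. Then $\sum_{j\le J}m_j\le C\log n\log(n/\delta)$, so the hypothesis gives $\sum_{j\le J}\theta_j\le\eta/2$. Also $\sum_je^{-m_j}\le\delta$.

Since $\sum_{i>d}\lambda_i\le Ce^{-2d}$, Theorem 2(b) with $d=d_j$ gives $\omega(m_j,\theta_j)\le Ce^{-2^j}$. Apply Theorem 1 with $\gamma_j=\min(1,Ce^{-2^j})$. We have $\sum_j\gamma_{j-1}m_j\le Cu$ and $\gamma_J\le Cn^{-2}$. ∎

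Optimizing the trimmed mass gives a bound on the ordinary risk. Put $\sigma_0=n^{-\min(\alpha/2,2)}$ and
$$\psi(\sigma)=\sigma^{1-1/\alpha}n^{-1/2}+\sigma^{1/\alpha}n^{-2+2/\alpha}.$$

**Theorem 5.** *Suppose that $\lambda_i\le c_0i^{-\alpha}$ with $\alpha>1$, and that $n\ge Ct$. With probability at least $1-\delta$, every $f\in\mathcal B$ satisfies*
$$L(f)\le(1+\varepsilon)\hat L_n(f)+Ct\,\psi\big(\max\{\sigma(f),\sigma_0\}\big).$$

*Proof.* If $P(A)\le\eta$, the Cauchy–Schwarz inequality gives $\mathbb E[\ell_f(z,z')\mathbf 1_A(z)]\le\eta L(f)+\sqrt\eta\,\sigma(f)$. Hence
$$(1-2\eta)L(f)\le L_\eta(f)+2\sqrt\eta\,\sigma(f).\tag{10}$$
For $\sigma\ge\sigma_0$, the numbers
$$\eta_1=\sigma^{-2/\alpha}/n,\qquad\eta_2=(\sigma n^2)^{-2+2/\alpha}$$
are at most 1, and
$$\rho_i(\eta_i)=\sigma\sqrt{\eta_i}\quad(i=1,2),\qquad\psi(\sigma)=\sigma\sqrt{\eta_1}+\sigma\sqrt{\eta_2}.\tag{11}$$

Let $\sigma$ range over the values $2^j\sigma_0\le1$, $j\ge0$. Assign it the failure probability $\delta_\sigma=\frac\delta4\max(\sigma,\sigma_0/\sigma)$. These sum to at most $\delta$, and
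$$t_\sigma:=\log(2/\delta_\sigma)\le Ct\min\{\sigma^{-2/\alpha},(\sigma n^2)^{1/\alpha}\}.$$
Apply Theorem 3 with $\varepsilon/2$, $\delta_\sigma$ and
$$\eta=\max\{\varepsilon\eta_1/8,\ \varepsilon\eta_2/8,\ Ct_\sigma/n\}.$$
Since $t_\sigma\le t+\log(4n^2)$, the hypothesis on $n$ ensures $\eta\le\varepsilon/8$. By (10) and (11), every $f$ with $\sigma(f)\le\sigma$ then satisfies
$$L(f)-(1+\varepsilon)\hat L_n(f)\le C\big(\psi(\sigma)+t_\sigma/n^2+\sigma\sqrt{t_\sigma/n}\big)\le Ct\,\psi(\sigma).$$
Finally, round $\max\{\sigma(f),\sigma_0\}$ up to the grid. This is possible because $\sigma(f)\le1/2$, and it changes $\psi$ by a factor of at most 2. ∎

### Lower Bounds

One kernel and one loss suffice for all the converses. An input is $x=(q,u)$, with $q\in\mathbb N$, $u\in\ell_2$ and $\|u\|\le1/4$. Labels lie in $[-1/4,1/4]$, and $K(x,x')=\langle u,u'\rangle$. We use the within-query hinge loss, which is at most 1 on $\mathcal B$. An algorithm may be randomized and may output any scoring function.

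**Theorem 6.** *Let $\bar\lambda_1\ge\bar\lambda_2\ge\dots\ge0$, $0<\eta\le1/16$, $d\in\mathbb N$, and*
$$0<\gamma\le\min\Big\{\frac1{4\sqrt d},\ \sqrt{\frac{\bar\lambda_d}{8\eta}}\Big\}.$$
*Suppose that either*

- *(A) $d\ge32\eta n$ and $b=\eta\gamma$, or*
- *(B) $d\le8\eta n$ and $b=\gamma d/(128n^2)$.*

*There is a finite family of realizable distributions with $\lambda_i\le\bar\lambda_i$ for all $i$ such that:*

*(i) For every algorithm, under some member of the family, its output satisfies $L_\eta(\hat f)\ge b$ with probability at least $1/6$.*

*(ii) Under some member, with probability at least $1/6$, there is $f\in\mathcal B$ with $\hat L_n(f)=0$, $L_\eta(f)\ge b$ and $\sigma(f)\le12b/\sqrt\eta$.*

*In case (A) there is only one query, so the loss is the plain hinge loss.*

*Proof.* Put $\beta=8\eta$ and $a=\gamma\sqrt d$. Draw independent fair signs $\tau_1,\dots,\tau_d$, and let $f^*(x)=d^{-1/2}\sum_i\tau_iu_i$. Each distribution has *probes* of total mass $\beta$ and *anchors* of total mass $1-\beta$. In both constructions, $f^*$ has zero loss and $L_K$ has $d$ nonzero eigenvalues, each equal to $\beta\gamma^2\le\bar\lambda_d$. We condition on the algorithm's internal randomness when using symmetry.

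*Case (A).* There is one anchor, with $u=0$ and $y=0$. Probe $i$ has $u=ae_i$, $y=\gamma\tau_i$ and mass $\beta/d$. Call $i$ *revealed* if probe $i$ is sampled. This has probability at most $n\beta/d\le1/4$.

Call a probe *bad* if $\hat f$ has loss at least $\gamma$ on its pair with the anchor. If $i$ is unrevealed, flipping $\tau_i$ preserves the sample and reverses the correct order of that pair. So probe $i$ is bad with probability at least $3/8$. It follows that at least a quarter of the probes are bad with probability at least $(3/8-1/4)/(3/4)=1/6$.

A set of mass at most $\eta$ misses the anchor and contains at most $d/8$ probes. Each remaining bad probe contributes at least $2\gamma(1-\beta)\beta/d\ge\gamma\beta/d$. On the event above, $L_\eta(\hat f)\ge\gamma\beta/8=b$.

*Case (B).* Take $Q=d\lceil8n^2\beta/d^2\rceil$ queries, so that
$$8n^2\beta/d\le Q\le16n^2\beta/d.$$
Divide them equally among types $i(q)\in\{1,\dots,d\}$, and draw a further independent fair sign $\zeta_q$ for each. Query $q$ has two items:

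- a probe with $u=\zeta_qae_{i(q)}$, $y=0$ and mass $\beta/Q$;
- an anchor with $u=0$, $y=-\gamma\zeta_q\tau_{i(q)}$ and mass $(1-\beta)/Q$.

Call type $i$ *revealed* if both items of some query of that type are sampled. This has probability at most $(Q/d)\,n^2\beta/Q^2\le1/8$. A given query occurs in the sample with probability at most $n/Q\le1/8$.

Condition on the queries and roles (probe or anchor) of the sampled items, which are independent of the signs. Suppose that $q$ does not occur and that its type $i$ is unrevealed. Flip $\tau_i$, and flip $\zeta_{q'}$ for every query $q'$ of type $i$ whose anchor is sampled. No such query has its probe sampled. This involution therefore preserves the sample and both inputs of $q$, but reverses their correct order.

Thus $\hat f$ has loss at least $\gamma$ on the pair of query $q$ with probability at least $3/8$. As before, with probability at least $1/6$ this happens for at least $Q/4$ queries. A set of mass at most $\eta$ touches at most $Q/8$ queries, and each remaining such query contributes at least $\gamma\beta/Q^2$. Hence $L_\eta(\hat f)\ge\gamma\beta/(8Q)\ge b$.

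In both cases, averaging over the signs gives one distribution for which (i) holds.

For (ii), apply (i) to the algorithm that outputs $f(x)=d^{-1/2}\sum_{i\text{ revealed}}\tau_iu_i$. The revealed signs can be read from the sample, $f\in\mathcal B$, and $\hat L_n(f)=0$. Also, $|f-f^*|$ is at most $\gamma$ on probes and zero on anchors. By (1), with $Q=1$ in case (A),
$$\mathbb E_{z'}\ell_f(z,z')\le\frac\gamma Q\big(\mathbf 1\{z\text{ is a probe}\}+\beta\big).$$
So $\sigma(f)\le2\gamma\sqrt\beta/Q\le12b/\sqrt\eta$. ∎

**Corollary 1.** *In parts (a) and (b), let $\bar\lambda_i=c_0i^{-\alpha}$, $\alpha>1$ and $n\ge2^\alpha$.*

*(a) If $n^{1/\alpha-1}\le16\eta\le1$, then (i) and (ii) hold for every $0<b\le c\rho(\eta)$. For $\alpha\le4$, the plain hinge loss suffices.*

*(b) If $\sigma_0\le\sigma\le n^{-1/2}$, there is a realizable distribution with $\lambda_i\le\bar\lambda_i$ under which, with probability at least $1/6$, some $f\in\mathcal B$ has $\hat L_n(f)=0$, $\sigma(f)\le\sigma$ and $L(f)\ge c\psi(\sigma)$.*

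*(c) For any sequence with $\bar\lambda_1>0$, (i) holds with $b=c/n^2$ when $1/(8n)\le\eta\le1/16$. It holds with $b=c/n$ for the ordinary risk. Here $c$ depends only on $\bar\lambda_1$.*

*Proof.* (a) In case (A), take $d=\lceil32\eta n\rceil$. Since $(16\eta n)^\alpha\ge n$, the largest permitted $\gamma$ has order $\eta^{-1/2}(\eta n)^{-\alpha/2}$. This gives $b\asymp\rho_1(\eta)$.

In case (B), take $d=\max\{1,\lfloor(16\eta)^{-1/(\alpha-1)}/2\rfloor\}$. Then $d\le n^{1/\alpha}/2\le8\eta n$, and the largest permitted $\gamma$ has order $d^{-1/2}$. This gives $b\asymp\rho_2(\eta)$.

Use the larger of the two, and decrease $\gamma$ to obtain smaller $b$. For $2\le\alpha\le4$ we have $\rho_2\le\rho_1$. For $\alpha<2$, in the stated range, $\rho_2\le Cn^{-3/2}\le C\rho_1$. So case (A) suffices for $\alpha\le4$.

(b) Take $16\eta=\max(\eta_1,\eta_2)$, which lies in the range of (a). By (11), $\rho(\eta)\ge4\sigma\sqrt\eta\ge\psi(\sigma)/2$. Apply (ii) with $b$ a sufficiently small constant multiple of $\sigma\sqrt\eta$.

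(c) Take $d=1$ and $\gamma=\min\{1/4,\bar\lambda_1^{1/2}\}$. Case (B) gives the first claim. Case (A) with $\eta=1/(32n)$ gives the second, since $L\ge L_\eta$. ∎

In the realizable case with $\lambda\le n^{-2}$, Theorem 3 gives $L_\eta(f_S)\le C(\rho(\eta)+t/n^2)$. Regularized ranking is therefore minimax optimal for the trimmed within-query hinge risk, at fixed confidence and for large $n$, throughout the range of Corollary 1(a). It needs to know neither $\eta$ nor $\alpha$.

### Comparison with Related Work

The table compares remainders on the unit ball, for a fixed multiplier of the empirical risk, fixed confidence, and fixed $\eta\le1/16$. The two columns concern different risks.

| Eigenvalues | Liu et al. (2017), ordinary risk | This paper, trimmed risk (optimal) |
|---|---|---|
| $O(i^{-\alpha})$, $1<\alpha\le4$ | $n^{-\alpha/(\alpha+1)}$ | $n^{-\alpha/2}$ |
| $O(i^{-\alpha})$, $\alpha>4$ | $n^{-\alpha/(\alpha+1)}$ | $n^{-2}$ |
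| $O(1/i!)$ | $n^{-1}$ | $n^{-2}$ |

Liu et al. arrive at a rate beyond $1/n$ by taking their parameter $k$ of order $(n\hat L_n(f_S))^{1/2}$. This leaves the admissible range $k>1$ when $\hat L_n(f_S)=o(1/n)$. Corollary 1(c) shows that no other argument gives such a rate uniformly over distributions. Theorems 3–5 give forms in which it does hold.

For the ordinary risk, the closest comparison is with Clémençon, Lugosi, and Vayatis (2008), whose bounds also use the variance of a projection. They control the degenerate part of the U-process separately, at a cost of at least $1/n$. Theorem 5 has no such term, and for $\alpha>2$ its remainder is $o(1/n)$ whenever $\sigma(f)=o(n^{-\alpha/(2\alpha-2)})$. Likewise, for fixed $B$, Theorem 3 and (10) with a small fixed $\eta$ give remainder $n^{-\min(\alpha/2,2)}$ for all $f\in\mathcal B$ with $\sigma(f)\le BL(f)$.

Like the bounds of Liu et al., ours are multiplicative. They do not replace excess risk bounds when the best achievable risk is of constant order.

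## Conclusion

For bounded Lipschitz losses on a kernel ball with fast eigenvalue decay, the $1/n$ limit in ranking comes from a small set of items. Once a fixed small mass is set aside, the optimal remainder is $n^{-\min(\alpha/2,2)}$ under algebraic decay and $n^{-2}$ under factorial decay. Under algebraic decay, we also determined the dependence on the trimmed mass and on the per-item variance, in the ranges of Corollary 1.

Two refinements remain open. Our $n^{-2}$ lower bound uses many queries, so the plain hinge loss may admit a faster trimmed rate when $\alpha>4$. We also have not determined the exact dependence on $\eta$ under factorial decay.
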